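# The Limits of Skipping Queues: Sharp Conditions for Heavy-traffic Optimality in Heterogeneous Service Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ heterogeneous queues in discrete time, fed by a dispatcher that repeatedly picks $d$ servers to skip and makes $k$ Round-Robin passes over the others. Luo and Zubeldia gave sufficient conditions under which skipping the $d$ longest queues is delay optimal as the capacity slack $\epsilon$ vanishes. We determine how far these conditions can be relaxed. We assume bounded nondegenerate services, sub-Gaussian arrivals, $n-d$ of order $n$, and $d$ large enough for throughput optimality. We give a necessary and sufficient condition for their policy to be delay optimal, and a second one for the existence of any delay-optimal rule for choosing the skipped servers. The two conditions differ. Suppose that $d$ is exactly at the throughput threshold, that $\epsilon nk\to0$, and that $m$ equally fast servers exceed all the others in speed by a fixed amount. Then skipping the longest queues loses a factor $\Omega(m)$, while some rule is optimal if and only if $m=o(\sqrt n)$. For identical servers with $kd=o(\log(1/\epsilon))$, we find the best delay over all such rules, including its leading constant.

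## 1. Introduction

Round-Robin dispatching needs no feedback from the servers, but it lets some of them idle while others hold long queues. Luo and Zubeldia [1] showed that very little feedback can repair this. Their $k$-Skip-the-$d$-Longest-Queues policy ($k$-SLQ-$d$) inspects the queues once every $k(n-d)$ slots and leaves the $d$ longest out of the rotation until the next inspection. It is throughput optimal exactly when $d$ reaches a threshold determined by the service rates. When $d$ is strictly above the threshold, they prove delay optimality for fixed $n$ if $\epsilon k^2\to0$. Their condition for growing $n$ is $\epsilon k^2n^{11}\to0$, with constants that depend on the margin above the threshold.

This leaves open the smallest admissible values of $d$, which are the ones that save the most messages for a given $k$. There the margin is $O(1/n)$, and it can be zero. Skipping a single queue among identical servers is one such case. We ask what delay is achievable when the margin is allowed to vanish, and whether the longest queues are the right ones to skip.

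The closest results are sufficient conditions obtained with the drift method of [3]. The sequel [2] treats general rank-based policies with periodic sampling, under a strict majorization condition and with a period of order $o(\epsilon^{-1/2})$. For fixed $n$, Zhou, Tan and Shroff [4] let the preference for short queues vanish like $\epsilon^\beta$ with $\beta<1$. For Join-the-Shortest-Queue in the slotted model, [6] obtains the pooled limit when $\epsilon=n^{1-\alpha}$ with $\alpha>4$. Weak rank-based routing among identical Markovian servers leads to reflected Atlas models, which are studied in [7] for fixed $n$ and in [8] for growing $n$. In particular, an imbalance of order $n\log n$ appears in the product-form laws of [7]. These works do not give lower bounds over all ways of choosing the skipped servers.

Our construction uses safety stocks, a classical device for resource pooling in networks of fixed size [9, 10]. Conditions on the growth of routing thresholds appear in [5, 11]. Here the number of stocks grows with $n$, so their total cost must be weighed against the idleness that they prevent.

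### 1.1. Our contribution

We call any non-anticipating way of choosing the $d$ skipped servers a *skip rule*. Two observations drive the results.

(i) Under any skip rule, a server receives at most a fraction $1/(n-d)$ of the arrivals. Queue $i$ can therefore be refilled at rate at most $\gamma_i=\frac1{n-d}\sum_j\mu_j-\mu_i$, where the $\mu_j$ are the service rates. If $\gamma_i$ is small, the server needs a large stock of jobs to stay busy.

(ii) Skipping the longest queues keeps the fast queues below the slow ones. To give a large stock to one fast server, $k$-SLQ-$d$ has to give it to almost every server.

Under the assumptions of Section 2, and with $\gamma_1\le\dots\le\gamma_n$, we prove the following.

1. A delay-optimal skip rule exists if and only if
$$\epsilon\Big(nk+\frac1n\sum_i\frac{\log(1+\sqrt n\gamma_i/\epsilon)}{\gamma_i}\Big)\to0 .$$
The lower bound allows the rule to see the whole past. It is attained by skipping the longest queues after subtracting fixed offsets.

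2. The $k$-SLQ-$d$ policy is delay optimal if and only if
$$\epsilon\Big(nk+\max_j\frac{\log(1+j)}{\gamma_j}\Big)\to0 .$$

3. Suppose that $d$ is at the throughput threshold, that $\epsilon nk\to0$, and that the $m$ fastest servers are separated from the rest by a fixed gap. Then $k$-SLQ-$d$ loses a factor $\Omega(m)$, and optimality is achievable exactly when $m=o(\sqrt n)$.

4. For identical servers and $kd=o(\log(1/\epsilon))$, the smallest average queue length over all skip rules is asymptotic to $\frac{\sigma^2}2\big(\frac1\epsilon+\frac{n\log(1/\epsilon)}{\mu d}\big)$, and $k$-SLQ-$d$ attains it. Here $\sigma^2$ is the total variance per server.

The usual proof of delay optimality shows that all queues are nearly equal, which is false for the rules that we construct. We prove a one-sided collapse instead. We view the policy as a stochastic subgradient method and use a Moreau envelope as the Lyapunov function, an idea taken from optimization [13]. We then flatten the total queue length near the boundary, in the spirit of [12]. The lower bounds start from the unused-service identity of [3] (see also [5]) and exhibit idleness that no skip rule can prevent.

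### 1.2. Basic notations

We write $x^+=\max(x,0)$ and $x^-=(-x)^+$, coordinatewise for vectors. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\bar x=\frac1n\sum_ix_i$.

All limits are taken along a sequence of systems with $\epsilon\to0$, in which $n$, $d$, $k$ and the distributions may vary. Inequalities are asserted far enough along the sequence. The positive constants $c$ and $C$ may change from line to line, and depend only on the fixed constants of Section 2. Subscripts indicate any further dependence.

## 2. Queueing model and skip rules

### 2.1. Discrete-time queueing model

We use the model of [1]. In slot $t$, a batch of $A(t)$ jobs is sent to one queue, and $Z_i(t)\in\{0,1\}$ indicates whether it is queue $i$. With potential services $S_i(t)$ and unused services $U_i(t)$,
$$Q_i(t+1)=\big(Q_i(t)+A(t)Z_i(t)-S_i(t)\big)^+=Q_i(t)+A(t)Z_i(t)-S_i(t)+U_i(t).$$
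The sequences $A,S_1,\dots,S_n$ are integer-valued, i.i.d. in time, and mutually independent. We have $0\le A\le nA_{\max}$, with mean $n\lambda$ and variance $n\sigma_\lambda^2$. We also have $0\le S_i\le S_{\max}$, with mean $\mu_i\ge\mu_{\min}>0$ and variance $\sigma_i^2$. For $1\le d\le n-1$ and $k\ge1$, put
$$N=n-d,\quad T=kN,\quad \epsilon=\sum_i\mu_i-n\lambda>0,\quad \sigma^2=\sigma_\lambda^2+\frac1n\sum_i\sigma_i^2,\quad \gamma_i=\frac1N\sum_j\mu_j-\mu_i .$$
We label the servers from fastest to slowest, so that $\gamma_1\le\dots\le\gamma_n$.

The following assumptions hold throughout, with fixed $\sigma_{\min},K_0,\kappa>0$.

* **(A1)** $\sigma_i\ge\sigma_{\min}$ for all $i$, and $\mathbb Ee^{\theta(A-n\lambda)}\le e^{K_0n\theta^2}$ for all real $\theta$.
* **(A2)** $N\ge\kappa n$.
* **(A3)** $\gamma_1\ge0$.

Assumption (A3) is the throughput optimality condition of [1, Corollary 3.2]. Assumptions (A1) and (A2) are additional to those of [1]. The arrival bound holds when $A$ is a sum of $n$ independent uniformly bounded streams. For fixed $n$, both the arrival bound and (A2) are automatic.

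### 2.2. Skip rules

Time is divided into cycles of $T$ slots. At the start of a cycle, a *skip rule* chooses a set $J$ of $d$ servers and an ordering of the others. It may use the whole past and independent randomness. It then makes $k$ Round-Robin passes over the servers outside $J$.

For $z\in\mathbb R_+^n$, the *offset rule* with offsets $z$ skips the $d$ largest values of $Q_i-z_i$. Ties and the ordering are settled by any fixed, possibly randomized, convention. The case $z=0$ is $k$-SLQ-$d$, and every offset rule has the same message rate as $k$-SLQ-$d$.

A steady state is a version of the process that is stationary under shifts by $T$. We write $X$ for the queue vector at the start of a cycle, and $Q$ for the queue vector at a uniformly chosen slot of a cycle. The cost of a rule is $q=\mathbb E\bar Q$, which is proportional to its mean delay by Little's law. We set $q=\infty$ if the rule has no steady state. As in [1], a rule is *delay optimal* if it attains the bound given by a single pooled server:
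$$\epsilon q-\sigma^2/2\to0 .$$

### 2.3. Dynamics over one cycle

Let $B=kn(A_{\max}+S_{\max})$, so that $T\le B\le CT$. No queue changes by more than $B$ within a cycle. Let $\xi_i$ be the arrivals to queue $i$ minus its potential services during the cycle, and let $u_i$ be its unused service. Then $|\xi_i|\le B$ and $0\le u_i\le B$. The state $X'$ at the end of the cycle satisfies
$$X_i'=X_i+\xi_i+u_i,\qquad u_i>0\ \Rightarrow\ \max(X_i,X_i')\le B. \tag{1}$$

Put $\delta_i=n\lambda/N-\mu_i=\gamma_i-\epsilon/N$. Let $\mathcal F$ be the information at the start of the cycle, including the dispatcher's choice. Given $\mathcal F$, the $\xi_i$ are independent, and
$$\mathbb E[\xi\mid\mathcal F]=-Tg_J,\qquad (g_J)_i=\begin{cases}\mu_i,&i\in J,\\-\delta_i,&i\notin J,\end{cases}\qquad \langle g_J,\mathbf 1\rangle=\epsilon. \tag{2}$$
By (A1), (A2) and Hoeffding's lemma, the centered increments $\tilde\xi=\xi+Tg_J$ satisfy
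$$\mathbb E[e^{\theta\tilde\xi_i}\mid\mathcal F]\le e^{CT\theta^2}\quad(\theta\in\mathbb R),\qquad \sum_i\mathbb E[\tilde\xi_i^2\mid\mathcal F]=Tn\sigma^2. \tag{3}$$

An integrable increment of a stationary sequence has mean zero, as one sees by truncating the sequence. We use this fact repeatedly. For example, it gives $\sum_i\mathbb Eu_i=T\epsilon$.

We also need the following forms of the drift bounds of Kingman [14] and Hajek [15].

**Lemma 2.1.** *Let $V$ be a function of $X$ in steady state, whose increment over a cycle satisfies $|\Delta V|\le D$. Let $\mathcal E\in\mathcal F$ and $\alpha>0$. Suppose that on $\{V>v\}\setminus\mathcal E$ we have $\Delta V\le-\alpha+M$, where $\mathbb E[M\mid\mathcal F]=0$.*

*(a) If $\mathbb E|V|<\infty$ and $\mathbb E[M^2\mid\mathcal F]\le s$, then $V_0=(V-v-D)^+$ satisfies*
$$2\alpha\,\mathbb EV_0\le s+\alpha^2+\mathbb E\big[(2(D+\alpha)V_0+D^2)\mathbb 1_{\mathcal E}\big].$$

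*(b) If $\mathbb E[e^{tM}\mid\mathcal F]\le e^{st^2}$ for all $t>0$, then for $\theta=\alpha/(2s)$ and $x\ge0$,*
$$\mathbb P(V\ge v+D+x)\le\frac{e^{-\theta x}+(1+\theta D)\mathbb P(\mathcal E)}{1-e^{-\theta\alpha/2}}.$$

The proof is in Appendix A. It uses the following function, which also appears later:
$$\phi(s)=e^s\ \text{ for }s\le0,\qquad \phi(s)=1+s\ \text{ for }s>0 .$$
This function is increasing, convex and 1-Lipschitz in $s$, and it is a concave function of $e^s$.

## 3. Main results

### 3.1. The limit of all skip rules

Define
$$\zeta_i=\frac1{\gamma_i}\log\Big(1+\frac{\sqrt n\,\gamma_i}{\epsilon}\Big),\qquad\text{with }\zeta_i=\frac{\sqrt n}{\epsilon}\text{ if }\gamma_i=0 .$$

**Theorem 3.1.** *Under (A1)–(A3), a delay-optimal skip rule exists if and only if*
$$\epsilon\,(nk+\bar\zeta)\to0. \tag{4}$$
*When (4) holds, the offset rule with $z_i=K\zeta_i$ is delay optimal for every sufficiently large constant $K$.*

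The proof is in Section 5.

The form of $\zeta_i$ has a simple interpretation. Keeping queue $i$ near level $x$ adds $x/n$ to the average queue length. It also wastes capacity at a rate of roughly $e^{-\gamma_ix}/x$, and each unit of wasted capacity costs roughly $\epsilon^{-2}$. Up to constants, $\zeta_i$ balances these two costs. Computing the offsets requires knowledge of the service rates and of $\epsilon$.

### 3.2. The limit of $k$-SLQ-$d$

Define
$$R=\max_{1\le j\le n}\frac{\log(1+j)}{\gamma_j},\qquad\text{with }R=\infty\text{ if }\gamma_1=0 .$$

**Theorem 3.2.** *Under (A1)–(A3), $k$-SLQ-$d$ is delay optimal if and only if*
$$\epsilon\,(nk+R)\to0. \tag{5}$$

The proof is in Section 6.

For fixed $n$, both (4) and (5) say that $\epsilon k\to0$ and $\gamma_1/\epsilon\to\infty$. Thus the strict inequality on $d$ in [1] cannot be dropped in classical heavy traffic, whichever servers are skipped.

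For growing $n$ with $\gamma_1\ge c/n$, condition (5) follows from $\epsilon n(k+\log n)\to0$. For identical servers and $d=1$, this last condition is also necessary.

**Remark 3.3.** Some quantitative lower bound on $\gamma_1$ is needed in [1, Corollary 4.1]. A sequence with $k=1$, $\epsilon=n^{-12}$ and $\gamma_1=2\epsilon$ satisfies the hypotheses stated there, but it violates (5).

### 3.3. One-sided State Space Collapse

The sufficiency proofs rest on two estimates. The first says that, after the offsets are subtracted, little work lies above the lowest skipped queue. Queues are allowed to lie far below it.

**Theorem 3.4.** *Assume (A1)–(A3). Let $z\ge0$ and $h\ge1/\epsilon$ satisfy $B+\bar z=o(h)$. Then the offset rule has a steady state. Let $W=\sum_iX_i$, and let $\tau$ be the $d$-th largest coordinate of $X-z$. In every steady state, $\mathbb EW^2\le h^C$, and for every fixed $\eta>0$,*
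$$\mathbb P\Big(\sum_i(X_i-z_i-\tau^+)^+>\eta\,(W+nh)\Big)\le e^{-c_\eta h}.$$

The proof is in Appendix B.

### 3.4. An upper bound on the delay

If $\delta_i>0$, let $\theta_i>0$ be any number such that $\mathbb Ee^{-\theta_i\xi_i}\le1$ when server $i$ is not skipped. For $r>0$, define
$$I_i(r)=\begin{cases}\delta_i/(e^{\theta_ir}-1),&\delta_i>0,\\[2pt] |\delta_i|+(n\sigma_\lambda^2/N+\sigma_i^2)/(2r),&\delta_i\le0.\end{cases}$$
By (3), we can always take $\theta_i=c\delta_i$. Since $x/(e^x-1)\le e^{-x/2}$, this choice gives
$$I_i(r)\le\delta_i^-+\frac Cr\,e^{-c\delta_i^+r}. \tag{6}$$

**Theorem 3.5.** *Assume (A1)–(A3). Let $z\ge0$, $y\ge0$ and $h=y+1/\epsilon$. Suppose that $B+\bar z=o(h)$, that $r_i=z_i+y-2B>0$ for all $i$, and that $\sum_iI_i(r_i)=o(\epsilon)$. Then the offset rule satisfies*
$$q\le\frac{\sigma^2}{2\epsilon}+y+o(h).$$

The proof is in Appendix C.

## 4. Many-server heavy-traffic

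### 4.1. The smallest throughput-optimal $d$

Conditions (4) and (5) can be far apart when $n$ grows, because the first involves an average over the servers and the second a maximum. Let
$$\nu=d-\Big(n-\frac1{\mu_1}\sum_i\mu_i\Big)\ge0$$
be the amount by which $d$ exceeds the throughput threshold.

**Corollary 4.1.** *Assume (A1)–(A3). Suppose that $m$ servers have rate $\mu_1$, and that all the others have rate at most $\mu_1-c_0$, for a fixed $c_0>0$.*

*(a) If $\nu>0$, then $k$-SLQ-$d$ is delay optimal if and only if $\epsilon n\big(k+\nu^{-1}\log(1+m)\big)\to0$.*

*(b) If $\nu=0$, then $k$-SLQ-$d$ is not delay optimal. A delay-optimal skip rule exists if and only if $\epsilon nk\to0$ and $m=o(\sqrt n)$.*

*(c) If $\nu=0$ and $\epsilon nk\to0$, then every skip rule has $\epsilon q\ge cm^2/n$, and $k$-SLQ-$d$ has $\epsilon q\ge cm$.*

The proof is in Section 7.

For example, take $m$ servers of rate 2 and $n-m$ servers of rate 1, with $n-m$ even. Let $d=(n-m)/2$ and $\epsilon nk\to0$. If $m\approx n^{0.49}$, then $k$-SLQ-$d$ loses a factor $\Omega(n^{0.49})$, while an offset rule with the same message rate is optimal. If $m\approx n^{0.51}$, then every skip rule loses an unbounded factor.

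### 4.2. Homogeneous systems

For identical servers, we can compute the best delay even where the pooled bound is out of reach.

**Theorem 4.2.** *Assume (A1) and (A2). Suppose that all servers have the same service distribution, with mean $\mu$, and that $kd=o(\log(1/\epsilon))$. Put*
$$q^*=\frac{\sigma^2}2\Big(\frac1\epsilon+\frac{n\log(1/\epsilon)}{\mu d}\Big).$$
*Then every skip rule has $q\ge(1-o(1))q^*$, and $k$-SLQ-$d$ has $q=(1+o(1))q^*$.*

The proof is in Section 8.

No relation between $n$ and $\epsilon$ is needed. For instance, suppose that $k$ and $\mu$ are fixed, $d=1$, $n\to\infty$ and $\epsilon n\log n\to a<\infty$. Then the best skip rule exceeds the pooled bound by a factor that converges to $1+a/\mu$.

## 5. Proof of Theorem 3.1

We first record two facts. Let $\omega_i=\sqrt n\gamma_i/\epsilon$ and $\ell_i=\log(1+\omega_i)/\omega_i$, with $\ell_i=1$ if $\omega_i=0$. Then $\ell_i$ is decreasing in $\omega_i$, and
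$$\zeta_i=\frac{\sqrt n\,\ell_i}\epsilon,\qquad e^{-\gamma_i\zeta_i}=\frac1{1+\omega_i},\qquad \frac1{1+\omega_i}\le\ell_i\le\frac1{\sqrt{1+\omega_i}}. \tag{7}$$

Next, consider any skip rule with $q<\infty$. Place time zero at a uniformly chosen slot of a cycle, so that the process is stationary from slot to slot. Write $W(t)$, $S_\Sigma(t)$ and $U_\Sigma(t)$ for the sums over $i$ of $Q_i(t)$, $S_i(t)$ and $U_i(t)$. We have $\mathbb EU_\Sigma=\epsilon$, and hence $\mathbb EU_\Sigma^2\le nS_{\max}\epsilon$. Squaring the identity $W(1)-U_\Sigma(0)=W(0)+A(0)-S_\Sigma(0)$ and using stationarity gives
$$\epsilon q-\frac{\sigma^2}2=\frac1n\mathbb E[W(1)U_\Sigma(0)]+O(\epsilon). \tag{8}$$
In particular, $\epsilon q\ge\sigma^2/2-O(\epsilon)$.

### 5.1. Sufficiency

Assume (4). We apply Theorem 3.5 with $z_i=K\zeta_i$ and $y=2B$, so that $r_i=K\zeta_i$.

We have $(\gamma_i-\delta_i^+)\zeta_i\le\sqrt n/N\le1/\kappa$. For large $K$, the second term in (6) is therefore at most
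$$\frac{Ce^{-2\gamma_i\zeta_i}}{\zeta_i}=\frac{C\epsilon}{\sqrt n\,\ell_i(1+\omega_i)^2}\le\frac{C\epsilon\ell_i}{\sqrt n}.$$
If $\delta_i<0$, then $\omega_i\le1/\kappa$, so $\ell_i\ge c$ and $\delta_i^-\le\epsilon/N\le C\epsilon\ell_i/\sqrt n$. Summing over $i$ gives
$$\sum_iI_i(r_i)\le C\epsilon^2\bar\zeta=o(\epsilon).$$
Theorem 3.5 and (8) now give delay optimality.

### 5.2. Consequences of delay optimality

For the rest of this section, fix a delay-optimal skip rule. By passing to subsequences, we may assume that $\sigma^2$ converges, and that $n$ is either constant or tends to infinity. Put $Y(t)=\epsilon W(t)/n$. By (8),
$$\mathbb E\big[U_\Sigma(0)\mathbb 1\{Y(1)\ge r\}\big]=o(\epsilon)\qquad\text{for every fixed }r>0. \tag{9}$$

We claim that
$$Y\text{ converges in law to an exponential variable with mean }\lim\sigma^2/2. \tag{10}$$
Indeed, $W$ stochastically dominates the all-time maximum $W^*$ of the random walk with steps $A-S_\Sigma$. These steps are $O(n)$, so a Taylor expansion shows that the positive root of $\mathbb Ee^{\theta(A-S_\Sigma)}=1$ satisfies $\theta\sim2\epsilon/(n\sigma^2)$. Optional stopping gives
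$$e^{-\theta(x+nA_{\max})}\le\mathbb P(W^*\ge x)\le e^{-\theta x}.$$
Thus $\epsilon W^*/n$ has the limit in (10), and its mean converges as well. By delay optimality, we can couple $W\ge W^*$ with $\mathbb E[W-W^*]=o(n/\epsilon)$. This proves (10).

It follows that
$$\epsilon n\to0. \tag{11}$$
This is clear for constant $n$, so suppose that $n\to\infty$. Let $L=\lfloor n\mu_{\min}/(4S_{\max})\rfloor$. A server completes at most $LS_{\max}$ jobs in $L$ slots, so
$$W(L)\ge\sum_{t<L}(A(t)-LS_{\max})^+ .$$
Since $\mathbb P(A\ge n\mu_{\min}/2)\to1$, we get $Y\ge c\epsilon n$ with probability tending to one. This contradicts (10) unless (11) holds.

Finally, we decompose the queue lengths. Let $T_i(t)$ be the number of slots in $[0,t)$ that belong to cycles in which $i$ is skipped. Define
$$\hat A_i(t)=\sum_{l<t}(A(l)-n\lambda)Z_i(l),\qquad \hat S_i(t)=\sum_{l<t}(S_i(l)-\mu_i).$$
An interval contains at most two incomplete Round-Robin passes, so
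$$Q_i(t)=Q_i(0)+\big[\delta_i(t-T_i(t))-\mu_iT_i(t)\big]+\hat A_i(t)-\hat S_i(t)+\sum_{l<t}U_i(l)+e_i(t), \tag{12}$$
where $|e_i(t)|\le2n\lambda$. The bracket grows by at most $\gamma_i$ per slot. The process $\hat A_i$ is a martingale with variance at most $C(t+n)$. This remains true after conditioning on the past at time zero and on all future potential services.

### 5.3. Idleness that no skip rule can prevent

**Lemma 5.1.** *Suppose that $n\to\infty$. There is a constant $C_0\ge1$ with the following property. Fix $r\in(0,1)$ and let $\mathcal G=\{r/2\le Y(0)\le r\}$. Suppose that, for each $i$ in a set $\mathcal I$, the number $b_i\in[r/\epsilon,\sqrt n/\epsilon]$ satisfies $\mathbb P(Q_i(0)\le b_i\mid\mathcal G)\ge1/2$. Then*
$$\sum_{i\in\mathcal I}\frac{e^{-C_0\gamma_ib_i}}{b_i}=o(\epsilon).$$

*Proof.* We first show that there is $c_1\in(0,1)$ such that, for all large $L$ and all $0<x\le c_1L$,
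$$\mathbb P(\hat S_i(L)\ge x)\ge c\,e^{-Cx^2/L}. \tag{13}$$
By the Berry–Esseen theorem, $\mathbb P(\hat S_i(l)\ge\sqrt l)\ge c$ whenever $l$ exceeds a constant. Split the $L$ slots into $p=\lceil2x^2/L\rceil$ blocks, each of length at least $L/(2p)$. If $c_1$ is small, these lengths exceed that constant. With probability at least $c^p$, every block contributes at least $\sqrt{L/(2p)}$. The total is then at least $\sqrt{pL/2}\ge x$, which proves (13).

By (11), the servers with $\gamma_i>c_1/16$ contribute at most $(n\epsilon/r)e^{-cr/\epsilon}=o(\epsilon)$ to the sum. Fix any other $i\in\mathcal I$, and put
$$b=b_i,\qquad L=\lfloor\min(b^2,b/\gamma_i)\rfloor,\qquad x=4b+K_r\sqrt L,$$
where $K_r$ is chosen below. Then $n\le b\le L\le n/\epsilon^2$, $2n\lambda\le b$ and $x\le c_1L$. Consider the following four events.

1. $\mathcal G$ occurs and $Q_i(0)\le b$.
2. $\hat S_i(L)\ge x$.
3. The walk with steps $A-\mu_i-\sum_{j\ne i}S_j$ stays above $-rn/(8\epsilon)$ until time $n/\epsilon^2$.
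4. $\max_{t\le L}\hat A_i(t)\le K_r\sqrt L$.

Event 1 has probability at least $c_r$ by (10). Since $x^2/L\le64(1+\gamma_ib)+2K_r^2$, inequality (13) shows that event 2 has probability at least $c_re^{-C_0\gamma_ib}$, where $C_0$ does not depend on $r$.

Scale the walk in event 3 by $\epsilon/n$ in space and by $\epsilon^2/n$ in time. Its steps are then $O(\epsilon)$, and it converges to a nondegenerate Brownian motion with drift $-1$. So event 3 has probability at least some $p_r>0$, uniformly in $i$.

Events 1, 2 and 3 are independent. By Doob's inequality, we can choose $K_r$ so that event 4 fails with conditional probability at most $p_r/2$, given events 1 and 2. All four events therefore occur with probability at least $c_re^{-C_0\gamma_ib}$.

Suppose that they do, and let $t^*\le L$ be the first time at which $\hat S_i\ge x$. From (12) and $Q_i(t^*)\ge0$,
$$\sum_{t<t^*}U_i(t)\ge x-b-\gamma_iL-K_r\sqrt L-2n\lambda\ge b .$$
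Also, $x\le(4+K_r)\sqrt n/\epsilon=o(n/\epsilon)$. Hence, for all $t\le t^*$,
$$W(t)\ge\frac{rn}{2\epsilon}-\frac{rn}{8\epsilon}-x-S_{\max}\ge\frac{rn}{4\epsilon}.$$
By stationarity and $L\le b^2$,
$$\mathbb E\big[U_i(0)\mathbb 1\{Y(1)\ge r/4\}\big]\ge\frac bL\,c_re^{-C_0\gamma_ib}\ge c_r\frac{e^{-C_0\gamma_ib}}b .$$
Summing over $i$ and applying (9) proves the lemma. ∎

### 5.4. Necessity of $\epsilon\bar\zeta\to0$

**Case 1: $n\to\infty$.** Fix $r\in(0,1)$ and take $b_i=2\mathbb E[Q_i(0)\mid\mathcal G]+r/\epsilon$. Then $\bar b\le3r/\epsilon$, and Markov's inequality gives $\mathbb P(Q_i(0)\le b_i\mid\mathcal G)\ge1/2$.

Let $\mathcal I=\{i:2C_0b_i<\zeta_i\}$. For $i\in\mathcal I$, we have $b_i\le\zeta_i\le\sqrt n/\epsilon$, and (7) gives
$$\frac{e^{-C_0\gamma_ib_i}}{\epsilon b_i}\ge\frac{(1+\omega_i)^{-1/2}}{\sqrt n\,\ell_i}\ge\frac{\ell_i}{\sqrt n}=\frac{\epsilon\zeta_i}n .$$
By Lemma 5.1, the servers in $\mathcal I$ contribute $o(1)$ to $\epsilon\bar\zeta$. The others contribute at most $2C_0\epsilon\bar b\le6C_0r$. Since $r$ is arbitrary, $\epsilon\bar\zeta\to0$.

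**Case 2: $n$ is constant.** It suffices to show that $\gamma_1/\epsilon\to\infty$. Suppose instead that $\gamma_1=O(\epsilon)$ along a subsequence, and put $L=\lceil\epsilon^{-2}\rceil$.

Choose a constant $K_1$ large enough for the following two statements. First, $\mathbb P(W(0)\le K_1/\epsilon)\ge1/2$. Second, given the past and the potential services of servers 1 and 2, with probability at least $1/2$ all the $|\hat A_i|$, and all the $|\hat S_i|$ with $i\ge3$, stay below $K_1/\epsilon$ on $[0,2L]$.

For any fixed $K_2>0$, Donsker's theorem shows that the following event has probability bounded away from zero:
$$|\epsilon\hat S_1|\le1\text{ on }[0,L],\qquad \epsilon\hat S_1(2L)\ge K_2,\qquad \epsilon\hat S_1\le K_2+1\text{ and }\epsilon\hat S_2\le-2K_2\text{ on }[L,2L].$$

Suppose that all these events occur. Apply (12) from the last time in $[0,L]$ at which queue 1 was empty, or from time zero if there is none. This gives $Q_1(L)\le K_3/\epsilon$, where $K_3$ does not depend on $K_2$. After enlarging $K_3$, still independently of $K_2$, we obtain
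$$\sum_{L\le t<2L}U_1(t)\ge\frac{K_2-K_3}\epsilon,\qquad \min_{L\le t\le2L}W(t)\ge\frac{K_2-K_3}\epsilon .$$
The first bound follows from (12). The second holds because the service deficit of server 2 exceeds the surplus of server 1 by at least $(K_2-1)/\epsilon$.

Take $K_2=K_3+n$. By stationarity, $\mathbb E[U_1(0)\mathbb 1\{Y(1)\ge1\}]=\Omega(1/(\epsilon L))=\Omega(\epsilon)$. This contradicts (9).

### 5.5. Necessity of $\epsilon nk\to0$

Let $\gamma_*=\gamma_{\lceil n/2\rceil}$ and $\mathcal S=\{i:i\ge\lceil n/2\rceil\}$. Since $\epsilon\zeta_{\lceil n/2\rceil}\le2\epsilon\bar\zeta\to0$, we first get $\gamma_*/\epsilon\to\infty$, and then
$$\frac{\epsilon\log(1+n)}{\gamma_*}\to0. \tag{14}$$
In particular, $\delta_i/\epsilon\to\infty$ uniformly over $i\in\mathcal S$.

Suppose that $\epsilon T\ge\beta>0$ along a subsequence. Fix a small $r>0$. For $i\in\mathcal S$, put
$$b=4r/\epsilon,\qquad t_i=\lceil2b/\mu_i\rceil+\lceil7b/\delta_i\rceil=o(\epsilon^{-2}).$$
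With probability $1-o(1)$, uniformly in $i$, the last four terms of (12) are $o(1/\epsilon)$ until time $t_i+\beta/\epsilon$, and $Y(t_i)-Y(0)=o(1)$. This follows from Doob's inequality, from $\mathbb EU_\Sigma=\epsilon$, and from (11).

On that event, suppose that $Q_i(0)\le b$. Then $Q_i\le Cb$ on $[0,t_i]$. If $r$ is small enough in terms of $\beta$, no cycle that skips $i$ can begin in $[0,t_i]$. Indeed, such a cycle lasts at least $\beta/\epsilon$ slots, and (12) would make $Q_i$ negative. For the same reason, a cycle that skips $i$ and is in progress at time zero must end by time $\lceil2b/\mu_i\rceil$.

So queue $i$ is not skipped during the last $\lceil7b/\delta_i\rceil$ slots before $t_i$, and $Q_i(t_i)\ge6b$. By stationarity,
$$\mathbb P(Y\le2r,\ Q_i\ge6b)\ge\mathbb P(Y\le r,\ Q_i\le b)-o(1).$$
When $Y\le r$, at least $n/4$ servers in $\mathcal S$ have $Q_i\le b$. When $Y\le2r$, at most $n/12$ servers have $Q_i\ge6b$. Summing over $\mathcal S$ gives
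$$\mathbb P(Y\le2r)\ge3\,\mathbb P(Y\le r)-o(1).$$
This contradicts (10), because an exponential distribution function is concave. Hence $\epsilon T\to0$, and (A2) gives $\epsilon nk\to0$. ∎

## 6. Proof of Theorem 3.2

**Sufficiency.** Assume (5), and fix $\eta>0$. We apply Theorem 3.5 with $z=0$ and $y=2B+\eta/\epsilon$. Since $\gamma_1/\epsilon\to\infty$, we have $\delta_j\ge\gamma_j/2\ge\log(1+j)/(2R)$. By (6),
$$\sum_jI_j(\eta/\epsilon)\le\frac{C\epsilon}\eta\sum_{j\ge1}(1+j)^{-c\eta/(\epsilon R)}=o(\epsilon).$$
Thus $\epsilon q\le\sigma^2/2+\eta+o(1)$. Since $\eta$ is arbitrary, (8) gives delay optimality.

**Necessity.** We first show that, under $k$-SLQ-$d$ with $q<\infty$,
$$\mathbb E(Q_j-Q_i)^+\le C\Big(B+\frac1{\mu_j-\mu_i}\Big)\qquad\text{whenever }\mu_j>\mu_i. \tag{15}$$
Let $V=X_j-X_i$. If $V>B$, then $u_j=0$, and $j$ is skipped whenever $i$ is. So $\Delta V\le\xi_j-\xi_i$, which has conditional mean at most $-T(\mu_j-\mu_i)$ and conditional variance at most $CT$. Lemma 2.1(a), with $v=B$ and $D=2B$, proves (15).

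Now suppose that $k$-SLQ-$d$ is delay optimal. Section 5 gives $\epsilon B\to0$ and (14). If $n$ is constant, it also gives $\gamma_1/\epsilon\to\infty$, and (5) follows. So let $n\to\infty$, and put $\mathcal I=\{j:\gamma_j\le\gamma_*/2\}$.

For $j\in\mathcal I$ and $i\in\mathcal S$, we have $\mu_j-\mu_i\ge\gamma_*/2$. The right side of (15) is then $o(1/\epsilon)$. Averaging over $i\in\mathcal S$ gives
$$\mathbb E(Q_j-2W/n)^+=o(1/\epsilon)\qquad\text{uniformly over }j\in\mathcal I .$$
For each fixed $r$, Lemma 5.1 therefore applies with $b_j=3r/\epsilon$, and yields
$$\sum_{j\in\mathcal I}e^{-3C_0r\gamma_j/\epsilon}\to0 .$$
The set $\mathcal I$ is an initial segment, and the terms decrease in $j$. So $je^{-3C_0r\gamma_j/\epsilon}\le1/2$, which gives
$$\frac{\epsilon\log(1+j)}{\gamma_j}\le\frac{\epsilon\log(2j)}{\gamma_j}\le3C_0r\qquad(j\in\mathcal I).$$
For $j\notin\mathcal I$, the left side tends to zero uniformly, by (14). Since $r$ is arbitrary, $\epsilon R\to0$. ∎

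## 7. Proof of Corollary 4.1

The $m$ fastest servers have $\gamma_i=\mu_1\nu/N$, and the others have $\gamma_i\ge c_0$. The slower servers contribute $O(\log n)$ to $R$. Theorem 3.2 thus gives (a) and the first statement of (b).

If $\nu=0$, then
$$\epsilon\bar\zeta=\frac m{\sqrt n}+O\big(\epsilon\log(1+\sqrt n/\epsilon)\big).$$
The error term vanishes when $\epsilon n\to0$, so Theorem 3.1 gives the rest of (b).

For (c), consider a skip rule with $q<\infty$, and fix $i\le m$. Whether or not $i$ is skipped, $\xi_i$ has nonpositive conditional mean and conditional variance at least $T\sigma_{\min}^2$. For $y\ge B$, let $f(x)=((2y-x)^+)^2$. By convexity, and since $|f'|\le6y$ on $[-B,\infty)$,
$$f(X_i')\ge f(X_i)-2(2y-X_i)^+\xi_i+\xi_i^2\,\mathbb 1\{X_i\le y\}-6yu_i .$$
Stationarity gives $6y\,\mathbb Eu_i\ge T\sigma_{\min}^2\mathbb P(X_i\le y)$. Take $y=2\mathbb EX_i+B$, and sum over $i\le m$ using $\sum_i\mathbb Eu_i=T\epsilon$. We get
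$$\sum_{i\le m}\frac1{2\mathbb EX_i+B}\le C\epsilon .$$
Since $\epsilon B\to0$, the inequality between arithmetic and harmonic means gives $\frac1m\sum_{i\le m}\mathbb EQ_i\ge cm/\epsilon$. Hence $\epsilon q\ge cm^2/n$.

Under $k$-SLQ-$d$, inequality (15) shows that every slower server also has mean queue length at least $cm/\epsilon-O(B)$. Hence $\epsilon q\ge cm$. ∎

## 8. Proof of Theorem 4.2

Here $\gamma_i=\mu d/N$ for all $i$. Along a subsequence with $n\le\epsilon^{-1/2}$, we have $q^*\sim\sigma^2/(2\epsilon)$, and (5) holds. The result then follows from (8) and Theorem 3.2.

So assume that $n>\epsilon^{-1/2}$. Then $d=o(\log n)$, and the common value of the $\delta_i$ is $\delta\sim\mu d/n$. For an unskipped server, $\xi_i$ is the sum of $k$ independent copies of a one-pass increment $\xi^0$. This increment has mean $N\delta$ and variance $(1+o(1))n\sigma^2$, and it is sub-Gaussian at scale $\sqrt n$. For $\theta=O(d/n)$, it follows that
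$$\log\mathbb Ee^{-\theta\xi^0}=-\theta N\delta+(1+o(1))\,\theta^2n\sigma^2/2 .$$
Thus $\mathbb Ee^{-\theta\xi_i}=1$ has a root $\theta\sim2\mu d/(n\sigma^2)$. Put $y_0=\log(1/\epsilon)/\theta$. Then $q^*\sim\sigma^2/(2\epsilon)+y_0$, and $B=o(y_0)$ because $\theta B=O(kd)$. Fix $\eta\in(0,1/2)$.

**Upper bound.** Take $z=0$, $y=(1+\eta)y_0$ and $\theta_i=\theta$. Then
$$\sum_iI_i(y-2B)\le Cd\,\epsilon^{1+\eta-o(1)}=o(\epsilon).$$
Theorem 3.5 gives $q\le(1+\eta+o(1))q^*$ for $k$-SLQ-$d$.

**Lower bound.** Consider any skip rule with $q<\infty$. Let $y=(1-\eta)y_0$, and define $f(x)=e^s-\phi(s)$, where $s=\theta(y-x)$. For an unskipped server,
$$\mathbb Ef(x+\xi_i)-f(x)=\phi(s)-\mathbb E\phi(s-\theta\xi_i).$$
This is nonnegative by Jensen's inequality, since $\phi$ is concave in $e^s$. It equals $\theta T\delta$ when $x\le y-B$. As $f$ is nonincreasing, skipping the server can only increase the left side.

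Since $|f'|\le\theta e^{\theta(y+B)}$ on $[-B,\infty)$, stationarity gives
$$T\delta\,\mathbb P(X_i\le y-B)\le e^{\theta(y+B)}\mathbb Eu_i .$$
Averaging over $i$,
$$\frac1n\sum_i\mathbb P(X_i\le y-B)\le\frac{\epsilon\,e^{\theta(y+B)}}{n\delta}\le\epsilon^{\eta-o(1)}\to0 .$$
Hence $W=\sum_iQ_i$ satisfies $\mathbb E(ny-W)^+=o(ny_0)$. With $v=(1-2\eta)ny_0$, it follows that $\mathbb P(W\ge v+nS_{\max})\to1$.

The one-slot increment of $((W-v)^+)^2$ is at least
$$2(A-S_\Sigma)(W-v)^++(A-S_\Sigma)^2\,\mathbb 1\{W\ge v+nS_{\max}\}.$$
By stationarity, $2\epsilon\,\mathbb E(W-v)^+\ge(1-o(1))n\sigma^2$. Therefore
$$nq=v+\mathbb E(W-v)^+-\mathbb E(v-W)^+\ge(1-2\eta-o(1))\,nq^* .$$
Letting $\eta\to0$ completes the proof. ∎

## 9. Conclusion

Under (A1)–(A3), we have found the exact range of delay optimality for $k$-SLQ-$d$, and for the class of all rules that skip $d$ servers. Skipping the longest queues is asymptotically the best choice for identical servers when $kd=o(\log(1/\epsilon))$. For heterogeneous servers at the throughput threshold, it can lose a polynomial factor that fixed offsets recover without extra messages.

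Our lower bounds rely on all unskipped servers being visited equally often, so they do not apply to weighted rotations. We leave open the case $n-d=o(n)$, and whether (4) can be attained without knowing the service rates.

## Appendix A. Proof of Lemma 2.1

(a) On $\{V\le v\}$, the variable $V_0$ is zero both before and after the cycle. On $\{V>v\}\setminus\mathcal E$, the next value of $V_0^2$ is at most $(V_0-\alpha+M)^2$. The conditional drift of $V_0^2$ there is at most $-2\alpha V_0+\alpha^2+s$. On $\mathcal E$, the increment is at most $2DV_0+D^2$. Setting the mean increment to zero gives (a).

(b) Let $\Theta=\theta(V-v-D-x)$. On $\{V>v\}\setminus\mathcal E$, we have $\mathbb E[e^{\theta\Delta V}\mid\mathcal F]\le e^{-\theta\alpha/2}$. Since $\phi$ is an increasing concave function of the exponential, the conditional drift of $\phi(\Theta)$ there is at most $\phi(\Theta-\theta\alpha/2)-\phi(\Theta)$. This is nonpositive, and it is at most $-(1-e^{-\theta\alpha/2})$ when $\Theta\ge0$.

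The increment of $\phi(\Theta)$ is at most $e^{-\theta x}$ on $\{V\le v\}$, and at most $\theta D$ on $\mathcal E$. Setting the mean increment to zero gives (b). ∎

## Appendix B. Proof of Theorem 3.4

Define the convex function
$$\Gamma(x)=\max_{|J|=d}\langle g_J,x\rangle .$$
Since $(g_J)_i=(n\lambda/N)\mathbb 1\{i\in J\}-\delta_i$, the maximum is attained when $J$ is any set of $d$ largest coordinates of $x$. By (2), the offset rule is thus a stochastic subgradient method for $\Phi(x)=\Gamma(x-z)$.

We need two properties of $\Gamma$. We have $\delta_i^-\le\epsilon/N$, and $\sum_{i\notin J}\delta_i=\sum_{i\in J}\mu_i-\epsilon$ lies in $(0,dS_{\max}]$. This gives the first property:
$$\|g_J\|_\infty\le C,\qquad \|g_J\|_1\le Cd,\qquad \|g_J\|^2\le Cd. \tag{16}$$
Moreover, some $i\notin J$ has $\delta_i>0$, so
$$\sum_{i\in J}\mu_i-\sum_{i\notin J}\delta_i^+=\epsilon-\sum_{i\notin J}\delta_i^-\ge\frac\epsilon N .$$
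This gives the second property. For $w\ge0$ with $d$-th largest coordinate $\tau(w)$,
$$\Gamma(w)\ge\mu_{\min}\sum_i(w_i-\tau(w))^++\frac\epsilon N\tau(w)\ge\frac\epsilon N\max_iw_i. \tag{17}$$

Throughout the proof, $n$, $T$, $B$, $\bar z$ and $1/\epsilon$ are all at most $h$.

**Step 1: existence and a crude moment bound.** Let $w=(X-z-B\mathbf 1)^+$, and let $w'$ be its next value. By (1), $w_i'\le|w_i+\xi_i|$. For $w\neq0$, it follows that
$$\|w'\|-\|w\|\le\frac{\langle w,\xi\rangle}{\|w\|}+\frac{nB^2}{2\|w\|}.$$
The skipped set is a set of $d$ largest coordinates of $w$. By (2) and (17), the first term has conditional mean at most $-\epsilon n^{-3/2}$. The drift of $\|w\|$ is therefore at most $-\epsilon n^{-3/2}/2$ once $\|w\|>n^{5/2}B^2/\epsilon$.

Foster's criterion gives a stationary distribution. By (3) and Lemma 2.1(b), $\|w\|$ has an exponential tail in any steady state, with parameters polynomial in $h$. Hence $\mathbb EW^2\le h^C$.

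**Step 2: the largest coordinate.** Let $V_i=X_i-z_i-W/d$. Fewer than $d$ coordinates of $X-z$ can exceed $W/d$. So if $V_i>B$, then $i$ is skipped and $u_i=0$. In that case,
$$\Delta V_i\le\xi_i-\frac1d\sum_j\xi_j .$$
Lemma 2.1(b) applies with $v=B$, $\alpha=T\mu_{\min}/2$, $s=CTn/d$ and $D=2nB/d$, so that $\theta\ge cd/n$. Take $x=nh/(2d)$ and apply a union bound. The event $\mathcal E=\{\max_iV_i\ge nh/d\}$ then has probability at most $e^{-ch}$.

From now on, put $w=(X-z)^+$ and $\Lambda=W+nh$. Outside $\mathcal E$,
$$\|w\|^2\le\Big(\max_iw_i\Big)\sum_iw_i\le\Lambda^2/d. \tag{18}$$

**Step 3: the Moreau envelope.** Fix $\eta\in(0,1)$, let $\rho=\eta nh/d$, and define
$$F(x)=\min_{p\ge0}\Big\{\Phi(p)+\frac{\|x-p\|^2}{2\rho}\Big\}\quad(x\ge0),\qquad V=F(X)-\eta W .$$
By (16), $\Phi$ is $C\sqrt d$-Lipschitz. Hence
$$\Phi-C\eta nh\le F\le\Phi, \tag{19}$$
and the minimizer $p$ at $X$ satisfies $\|X-p\|\le C\rho\sqrt d$.

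Since $p\ge0$, relation (1) gives $(X_i'-p_i)^2\le(X_i+\xi_i-p_i)^2+2B^2$. Using $p$ as a candidate at $X'$, we get
$$F(X')-F(X)\le\frac{\langle X-p,\xi\rangle}\rho+\frac{3nB^2}{2\rho}. \tag{20}$$
The subgradient inequality gives
$$\langle g_J,X-p\rangle\ge\Phi(X)-\Phi(p)\ge\Phi(X)-F(X). \tag{21}$$

We now bound the right side of (21) from below on $\{V>\eta nh\}\setminus\mathcal E$. On this event, $\Phi(X)>\eta\Lambda$. By (16), we also have $\Phi(X-w)\le Cn\bar z\le\eta\Lambda/2$. Use the candidate $X-tw\ge0$, with $t=\eta\rho d/(2\Lambda)\le1$. Convexity of $\Phi$ and (18) give
$$\Phi(X)-F(X)\ge\frac{t\eta\Lambda}2-\frac{t^2\Lambda^2}{2\rho d}=\frac{\eta^2\rho d}8 .$$
Combining this with (20), (21) and $\Delta W\ge\langle\mathbf 1,\xi\rangle$, we obtain on the same event
$$\Delta V\le-\frac{\eta^2Td}8+\frac{3dB^2}{2\eta h}+\eta T\epsilon+\Big\langle\frac{X-p}\rho-\eta\mathbf 1,\ \tilde\xi\Big\rangle .$$

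The second and third terms are $o(Td)$. The vector that multiplies $\tilde\xi$ has squared norm at most $Cn$. Using the minimizer at each of $X$ and $X'$ as a candidate at the other shows that $|\Delta V|\le CnB$ always holds.

Lemma 2.1(b) therefore applies with $v=\eta nh$, $\alpha=\eta^2Td/16$, $s=CTn$ and $D=CnB=o(nh)$. Here $\theta\ge c\eta^2/n$. Taking $x=\eta nh/2$ and using Step 2 gives
$$\mathbb P(V\ge2\eta nh)\le e^{-c_\eta h}.$$

**Step 4: conclusion.** If $V<2\eta nh$, then (19) gives $\Phi(X)\le C\eta\Lambda$. Since $\tau(w)=\tau^+$, inequalities (16) and (17) then give
$$\mu_{\min}\sum_i(X_i-z_i-\tau^+)^+\le\Gamma(w)\le\Phi(X)+Cn\bar z\le C\eta\Lambda .$$
The constant $C$ does not depend on $\eta$, so rescaling $\eta$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3.5

**Step 1: a boundary correction for each server.** We construct a nonincreasing 1-Lipschitz function $\psi_i$ that has slope $-1$ on $(-\infty,B]$ and vanishes on $[B+r_i,\infty)$. When $i$ is not skipped, it will satisfy
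$$\mathbb E\psi_i(x+\xi_i)-\psi_i(x)\le T\,I_i(r_i)\qquad\text{for all }x. \tag{22}$$

If $\delta_i\le0$, take $\psi_i''=1/r_i$ on $[B,B+r_i]$. Then $\psi_i(x+\xi_i)\le\psi_i(x+\tilde\xi_i)+T|\delta_i|$, and Taylor's formula gives (22).

If $\delta_i>0$, define
$$\Psi(x)=\frac{e^s-\phi(s)}{\theta_i(e^{\theta_ir_i}-1)},\qquad s=\theta_i(B+r_i-x).$$
This function is convex and nonincreasing, it vanishes on $[B+r_i,\infty)$, and $\Psi'(B)=-1$. We have $\mathbb Ee^{s-\theta_i\xi_i}\le e^s$. Since $\phi$ is convex and 1-Lipschitz, we also have $\mathbb E\phi(s-\theta_i\xi_i)\ge\phi(s)-\theta_iT\delta_i$. So $\Psi$ satisfies (22).

Let $\psi_i=\Psi$ on $[B,\infty)$, and extend it to the left with slope $-1$. Then $\psi_i$ is an increasing, concave, 1-Lipschitz function of $\Psi$. By Jensen's inequality, $\psi_i$ also satisfies (22).

**Step 2: the Lyapunov function.** Let
$$f_i(x)=x+\psi_i(x),\qquad H=\sum_if_i(X_i),\qquad W=\sum_iX_i .$$
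Each $f_i$ is 1-Lipschitz and is constant on $(-\infty,B]$. By (1), $f_i(X_i')=f_i(X_i+\xi_i)$, so unused service does not affect $H$. The $\xi_i$ are conditionally independent, so (3) gives
$$\operatorname{Var}(\Delta H\mid\mathcal F)\le Tn\sigma^2 .$$
Moreover, $x\le f_i(x)\le\max(x,z_i+y)$, so
$$W\le H\le n(\bar z+y)+\sum_i(X_i-z_i-y)^+. \tag{23}$$

**Step 3: the drift.** Fix $\eta\in(0,1/2)$, and let $\mathcal E$ be the exceptional event in Theorem 3.4. If $\tau<y$ and $\mathcal E$ does not occur, then (23) gives $H\le n(\bar z+y)+\eta(H+nh)$. Equivalently,
$$H\le v:=\frac{n(\bar z+y+\eta h)}{1-\eta}.$$
So on $\{H>v\}\setminus\mathcal E$ we have $\tau\ge y$. Every skipped server then has $X_i\ge z_i+y=2B+r_i$, and $\psi_i$ vanishes at both $X_i$ and $X_i+\xi_i$. By (2) and (22), on this event
$$\mathbb E[\Delta H\mid\mathcal F]\le-\alpha,\qquad \alpha=T\Big(\epsilon-\sum_iI_i(r_i)\Big)=(1-o(1))T\epsilon .$$

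Apply Lemma 2.1(a) with $s=Tn\sigma^2$ and $D=nB$. By the Cauchy–Schwarz inequality and Theorem 3.4, the term involving $\mathcal E$ is exponentially small in $h$. We obtain
$$\mathbb EW\le\mathbb EH\le v+nB+(1+o(1))\frac{n\sigma^2}{2\epsilon}+\frac{T\epsilon}2+o(1).$$
Since $q\le\mathbb EW/n+B$, this gives
$$q\le\frac{\sigma^2}{2\epsilon}+y+C\eta h+o(h).$$
Letting $\eta\to0$ completes the proof. ∎
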